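# Solution Maps of Parametric Set-Valued Vector Quasi-Equilibrium Problems with Separated Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-equilibrium problems with constraint sets inside a convex body of $\mathbb R^d$ are considered. A parameter from a $p$-dimensional ball perturbs only the operator, and a parameter from a $q$-dimensional ball perturbs only the constraint ($p,q\ge1$). It is asked which continuous single-valued maps are solution maps of such problems under the usual semicontinuity and quasiconvexity hypotheses. In the uniform metric, these maps are shown to be nowhere dense if $d\le \frac32p+q$, dense but meager if $\frac32p+q<d\le 2p+q$, and residual if $d>2p+q$.

## 1. Introduction and Preliminaries

Stability results for variational inequalities and equilibrium problems are often stated with two parameters, one in the operator and one in the constraint; see [1–3]. Fan and Li [4] study two set-valued vector quasi-equilibrium problems of this form, and give conditions for their solution maps to be upper and lower semicontinuous. When the solution is unique, these conclusions say that it is a continuous function $s(\lambda,\mu)$. We ask the converse question: *which continuous functions arise in this way?*

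If the operator may depend on both parameters, then every $s$ arises, since one can minimize the distance to $s(\lambda,\mu)$. Much finer universality results are known for parametric convex programs [5, 6] and for equilibrium prices [7]. Restrictions caused by the way in which parameters enter a model have been studied for exchange economies [8] and for decentralized mechanisms [9]. We know of no earlier answer to the question above. We will show that separating the parameters creates topological obstructions, and we will find exactly the dimensions in which they occur. The underlying observation, that a feasible point admitting no improvement must be a solution, is in the spirit of revealed preference theory.

Throughout, $p,q,d\ge 1$, $\Lambda\subset\mathbb R^p$ and $M\subset\mathbb R^q$ are the closed unit balls, and $A\subset\mathbb R^d$ is compact and convex with nonempty interior. We write $B(x,r)$ for a closed ball and $\Pi_G$ for the metric projection onto $G$. Cohomology is Čech cohomology, with integer coefficients unless otherwise stated, and $H_c$ denotes compact supports. We use the inverse stereographic projection
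$$\sigma:\mathbb R^p\to S^p\subset\mathbb R^{p+1},\qquad \sigma(\xi)=\frac{(2\xi,\,1-|\xi|^2)}{1+|\xi|^2},$$
which fixes the unit vectors of $\mathbb R^p$.

A nonempty compact set $\Sigma\subset\mathbb R^d$ is called *flat* if a homeomorphism of $\mathbb R^d$ carries it onto a convex set. A smoothly embedded closed ball is flat by the disc theorem [10]. The trace of a nonzero closed convex pointed cone on the unit sphere is flat, by radial rescaling. If $d\ge2$ and a flat set $\Sigma$ lies in $\{|k|<r\}$, then
$$\{|k|>r\}\hookrightarrow\mathbb R^d\setminus\Sigma\quad\text{is a homotopy equivalence.}\tag{1.1}$$
Indeed, both spaces have the homotopy type of $S^{d-1}$, and the composite inclusion into the complement of a point of $\Sigma$ is an equivalence.

Besides standard degree theory and algebraic topology, we need the following results.

**Lemma 1.1** (see [11]). *A lower semicontinuous (l.s.c.) mapping from a metric space to $\mathbb R^d$ with nonempty closed convex values has a continuous selection through each point of its graph.*

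**Lemma 1.2** (see [12]). *A set-valued mapping from a finite-dimensional metric space to a Banach space, with open graph and nonempty contractible values, has a continuous selection.*

**Lemma 1.3** (Hopf; see [13, Chapter VIII]). *If $(Z,Z_0)$ is a compact metric pair with $\dim Z\le d$, $d\ge2$, and $H^d(Z,Z_0)=0$, then every continuous map $Z_0\to S^{d-1}$ extends continuously to $Z$.*

**Lemma 1.4** (see [14]). *If $m<d$, then every continuous map $\mathbb R^m\to\mathbb R^d$ can be uniformly approximated on compact sets by smooth immersions.*

Let $Y$ be a real Hausdorff topological vector space. Let $K:A\times M\to2^A$, $T:A\times\Lambda\to2^Y$ and $F:A\times A\times Y\to2^Y$ have nonempty values. For $x\in A$, let $C(x)\subset Y$ be a closed convex pointed cone with nonempty interior, and put $W(x)=Y\setminus-\operatorname{int}C(x)$. We consider the problems of [4], with constraint sets contained in $A$.

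**PSVQEP 1.** Find $x\in\operatorname{cl}K(x,\mu)$ such that every $y\in K(x,\mu)$ admits $z\in T(x,\lambda)$ with $F(x,y,z)\subseteq W(x)$.

**PSVQEP 2.** Find $x\in\operatorname{cl}K(x,\mu)$ such that every $y\in K(x,\mu)$ admits $z\in T(x,\lambda)$ with $F(x,y,z)\cap W(x)\ne\emptyset$.

In either problem, let $P(x,\lambda)$ be the set of $y\in A$ for which no such $z$ exists. The solution set is then
$$S(\lambda,\mu)=\{x\in E(\mu):K(x,\mu)\cap P(x,\lambda)=\emptyset\},\qquad E(\mu)=\{x:x\in\operatorname{cl}K(x,\mu)\}.$$
We call the problem *admissible* if

- (H1) $K$ is l.s.c. and $\operatorname{co}K(x,\mu)\subseteq\operatorname{cl}K(x,\mu)$;
- (H2) $E$ has closed graph;
- (H3) the graph of $P$ is open in $A\times\Lambda\times A$;
- (H4) $x\notin\operatorname{co}P(x,\lambda)$ for all $x$ and $\lambda$.

Conditions (H1) and (H2) occur in [4, Theorems 2.1 and 3.1], and (H4) is the type 2 quasiconvexity, or quasi convex-likeness, used there. Condition (H3) follows by passing to convergent subnets when $W$ has closed graph, $T$ is upper semicontinuous with compact values, and $F$ is l.s.c. (first problem) or upper semicontinuous with compact values (second problem).

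Our constructions will use only the following special case. Here $t:A\times\Lambda\to\mathbb R^d$ is continuous, and $K$ is Hausdorff continuous with compact convex values.

**QVI.** Find $x\in K(x,\mu)$ such that $\langle t(x,\lambda),y-x\rangle\le0$ for all $y\in K(x,\mu)$.

This is an admissible instance of both problems: take $Y=\mathbb R^d$, $C(x)=\mathbb R^d_+$, $T=\{t\}$ and $F(x,y,z)=\{\langle z,x-y\rangle(1,\dots,1)\}$.

Let $\mathcal C$ be the space of continuous maps $s:\Lambda\times M\to A$ with the uniform metric. We say that a problem *realizes* $s$ if $S(\lambda,\mu)=\{s(\lambda,\mu)\}$ for all $(\lambda,\mu)$. Let $\mathcal S$ be the set of maps realized by admissible problems, and $\mathcal V$ the set of maps realized by QVIs. Let $\mathcal A$ be the set of $s\in\mathcal C$ such that, for every $\varepsilon>0$, some admissible problem satisfies
$$S(\lambda,\mu)\subseteq B(s(\lambda,\mu),\varepsilon)\quad\text{for all }(\lambda,\mu).\tag{1.2}$$
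No uniqueness of solutions is required in (1.2). The set $\mathcal A$ is closed, and $\mathcal V\subseteq\mathcal S\subseteq\mathcal A$. The results below combine into the following theorem.

**Theorem 1.5.**

1. *If $d\le\frac32p+q$, then $\mathcal A$ is nowhere dense in $\mathcal C$.*
2. *If $\frac32p+q<d\le2p+q$, then $\mathcal V$ is dense and $\mathcal S$ is meager.*
3. *If $d>2p+q$, then $\mathcal V$ is residual.*

For two scalar parameters, the three cases are $d\le2$, $d=3$ and $d\ge4$. The dependence of $K$ on $x$ is essential: without it, solution maps are nowhere dense in every dimension (Proposition 2.6).

## 2. Obstructions to Realization

In this section, we show that when the solutions for two values of $\lambda$ cross stably, they must do so at a point where $P$ is empty. Such a point then solves the problem whenever it is feasible.

**Lemma 2.1.** *For an admissible problem there are continuous maps $v:\mathbb R^d\times\Lambda\times M\to\mathbb R^d$ and $\pi:A\times\Lambda\to\mathbb R^d$ such that*

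1. *$x+v(x,\lambda,\mu)\in A$, and $v(x,\lambda,\mu)=0$ if and only if $x\in S(\lambda,\mu)$;*
2. *if $x\in E(\mu)\setminus S(\lambda,\mu)$, then $v(x,\lambda,\mu)$ is a positive multiple of a vector in $\operatorname{co}P(x,\lambda)-x$;*
3. *$\pi(x,\lambda)=0$ if $P(x,\lambda)=\emptyset$, and otherwise $\pi(x,\lambda)$ is a positive multiple of a vector in $\operatorname{co}P(x,\lambda)-x$.*

*In particular, $S(\lambda,\mu)\neq\emptyset$ by Brouwer's theorem.*

*Proof.* Let $O$ be the set of $(x,\lambda,\mu)\in A\times\Lambda\times M$ with $x\notin S(\lambda,\mu)$. Near each point of $O$ there is a continuous selection $f$ of $\operatorname{cl}K$ such that $f\in P(x,\lambda)$ whenever $x\in E(\mu)$. At an infeasible point, any selection will do, by (H2). At a feasible point, apply Lemma 1.1 at a point of $K\cap P$ and use (H3). Since $P(x,\lambda)$ is open in $A$, it meets $K(x,\mu)$ whenever it meets its closure. Hence $O$ is open.

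A partition of unity gives a continuous $f:O\to A$ with $f\in\operatorname{cl}K(x,\mu)$, and with $f\in\operatorname{co}P(x,\lambda)$ when $x\in E(\mu)$. By (H4) and the definition of $E$, we have $f\ne x$. Put $v=\phi\,(f-x)$, where $\phi$ is a continuous function into $[0,1]$ that is positive exactly on $O$. For $x\notin A$, put $v(x,\lambda,\mu)=\Pi_Ax+v(\Pi_Ax,\lambda,\mu)-x$.

The map $\pi$ is obtained in the same way from locally constant selections of $P$ on the open set $\{P\ne\emptyset\}$. ∎

**Lemma 2.2.** *Let an admissible problem and $s\in\mathcal C$ satisfy (1.2) for some $\varepsilon\ge0$. Let $k\in\{2,3\}$, let $\Omega\subset\mathbb R^{(k-1)d}$ be a closed ball, and let $(\lambda_j,\mu_j):\Omega\to\Lambda\times M$, $1\le j\le k$, be continuous. Put $s_j=s(\lambda_j,\mu_j)$, and suppose that*

1. *$\mu_1=\mu_2$ on $\Omega$;*
2. *$\max_j|s_j-s_1|>2\varepsilon$ on $\partial\Omega$;*
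3. *$h=(s_2-s_1,\dots,s_k-s_1)$ has nonzero degree on $\Omega$ at $0$.*

*Then at some point of $\Omega$ there is $x\in\bigcap_jS(\lambda_j,\mu_j)$ with $P(x,\lambda_1)=\emptyset$.*

*Proof.* Take a ball $B$ containing $A$ in its interior. On $B\times\Omega$, define
$$v_j^\theta=\theta\,v\big(s_j+(x-s_j)/\theta,\lambda_j,\mu_j\big)\quad(0<\theta\le1),\qquad v_j^0=s_j-x.$$
By Lemma 2.1(1), $|v_j^\theta-v_j^0|\le\theta\operatorname{diam}A$, so this is a homotopy. If $v_j^\theta=0$, then $x\in A\cap B(s_j,\varepsilon)$. By hypothesis 2, the map $(v_1^\theta,\dots,v_k^\theta)$ has no zero on $\partial(B\times\Omega)$. For $\theta=0$, a linear change in the target turns it into $(s_1-x,h)$, whose degree is $\pm\deg h$. Thus $(v_1^1,\dots,v_k^1)$ has nonzero degree.

Now replace $v_1^1$ by $(1-\theta)v_1^1+\theta\,\pi(\Pi_Ax,\lambda_1)$, $0\le\theta\le1$. At a zero of the resulting map we have $v_2^1=0$, and so $x\in E(\mu_2)=E(\mu_1)$. If $x\notin S(\lambda_1,\mu_1)$, then the first component is a positive multiple of a vector in $\operatorname{co}P(x,\lambda_1)-x$, and (H4) prevents it from vanishing. Hence every zero of this homotopy is a zero of $(v_1^1,\dots,v_k^1)$, and the degree is unchanged. A zero for $\theta=1$ gives the required point. ∎

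We will use the following perturbation. A map in $\mathcal C$ can first be approximated by a map into $\operatorname{int}A$. It can then be changed slightly so as to have prescribed affine germs at finitely many mutually close points, provided that the prescribed values are close to the old ones.

**Theorem 2.3.** *If $2d\le3p+2q$, then $\mathcal A$ is nowhere dense.*

*Proof.* Since $\mathcal A$ is closed, it suffices to show that its complement is dense. Choose distinct $\bar\lambda_1,\bar\lambda_2,\bar\lambda_3$ and distinct $\bar\mu,\bar\mu'$ near the origin. Perturb a given map to a map $s$ which is affine near each of
$$(\bar\lambda_1,\bar\mu),\quad(\bar\lambda_2,\bar\mu),\quad(\bar\lambda_3,\bar\mu'),$$
has a common value at these points, and has a different value at $(\bar\lambda_1,\bar\mu')$.

We claim that the linear parts can be chosen so that
$$h(\lambda_1,\lambda_2,\lambda_3,\mu,\mu')=\big(s(\lambda_2,\mu)-s(\lambda_1,\mu),\ s(\lambda_3,\mu')-s(\lambda_1,\mu)\big)$$
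has rank $2d$. Its matrix can be given

- $p$ columns of type $(e,e)$, from $\lambda_1$;
- $p$ columns of type $(e,0)$, from $\lambda_2$;
- $p+q$ columns of type $(0,e)$, from $\lambda_3$ and $\mu'$;
- $q$ columns of type $(e,-e)$, from $\mu$.

In each column, $e\in\mathbb R^d$ can be chosen freely. Moreover,
$$2\min(p,d)+\min(p+q,d)+\min(q,d)\ge2d.$$
This is the hypothesis if $p+q\le d$, and is immediate otherwise. We can therefore list $2d$ columns, grouped by type, with at most $d$ of each type. Columns $j$ and $j+d$ have different types. Taking $e$ to be the $j$th coordinate vector in both proves the claim.

Restrict $h$ to a small ball $\Omega$, centered at the chosen point, in the corresponding $2d$ variables. Then $h$ has degree $\pm1$, and $s(\lambda_1,\mu')\ne s(\lambda_3,\mu')$ throughout $\Omega$.

Suppose that $s\in\mathcal A$. For every sufficiently small $\varepsilon$, Lemma 2.2 gives a point of $\Omega$ and $x\in S(\lambda_3,\mu')$ with $P(x,\lambda_1)=\emptyset$. Since $x\in E(\mu')$, we also have $x\in S(\lambda_1,\mu')$. Thus $|s(\lambda_1,\mu')-s(\lambda_3,\mu')|\le2\varepsilon$, which is impossible for small $\varepsilon$. ∎

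**Theorem 2.4.** *If $d\le2p+q$, then $\mathcal S$ is meager.*

*Proof.* Let $O$ run through a countable base of nonempty open subsets of $\Lambda\times M$. Let $\mathcal G_O$ consist of the maps $s$ for which hypotheses 1–3 of Lemma 2.2 hold with $k=2$ and $\varepsilon=0$, for some maps $(\lambda_j,\mu_j):\Omega\to O$. This set is open. It is also dense: since $2p+q\ge d$, an affine perturbation near two points of $O$ gives $s(\lambda_2,\mu)-s(\lambda_1,\mu)$ a zero at which its rank is $d$.

Let $\mathcal G$ consist of the maps satisfying
$$s(\lambda,\mu)=s(\lambda',\mu')\ne s(\lambda,\mu')\tag{2.1}$$
for some $\lambda,\lambda',\mu,\mu'$. Since $2p+2q\ge d$, the same perturbation and stability of the degree show that $\mathcal G$ has dense interior.

Suppose that an admissible problem realizes $s\in\bigcap_O\mathcal G_O$. By Lemma 2.2, the set of $(\lambda,\mu)$ with $P(s(\lambda,\mu),\lambda)=\emptyset$ is dense. By (H3) it is closed, so it is all of $\Lambda\times M$. If $x=s(\lambda,\mu)=s(\lambda',\mu')$, then $x\in E(\mu')$ and $P(x,\lambda)=\emptyset$, whence $x=s(\lambda,\mu')$. Thus (2.1) never holds, and $\mathcal S$ misses the residual set $\mathcal G\cap\bigcap_O\mathcal G_O$. ∎

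The obstruction has a simple local form.

**Corollary 2.5.** *Let $s\in\mathcal A$ be $C^1$ near an interior point $(\lambda_0,\mu_0)$, and let $D_\lambda s(\lambda_0,\mu_0)$ be surjective. Then $s(\lambda_0,\cdot)$ is constant near $\mu_0$.*

*Proof.* Let $L$ be a complement of the kernel of $D_\lambda s(\lambda_0,\mu_0)$. For $(a,b)$ in a small ball of $L\times L$, use the three points $(\lambda_0,\mu_0)$, $(\lambda_0+a,\mu_0)$ and $(\lambda_0+b,\mu')$ in Lemma 2.2. The degree is $\pm1$ for $\mu'=\mu_0$, and hence for all nearby $\mu'$. For every small $\varepsilon$, we obtain a point of $S(\lambda_0,\mu_0)\cap S(\lambda_0,\mu')$. Hence $|s(\lambda_0,\mu')-s(\lambda_0,\mu_0)|\le2\varepsilon$, and we let $\varepsilon\to0$. ∎

For example, if $\Lambda=M=A=[-1,1]$, then $(\lambda+\mu)/4$ is not even a uniform limit of solution maps.

**Proposition 2.6.** *Define $\mathcal A_0$ in the same way as $\mathcal A$, using only problems in which $K$ does not depend on $x$. Then $\mathcal A_0$ is nowhere dense for all $p,q,d\ge1$.*

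*Proof.* The set $\mathcal A_0$ is closed. For a dense set of $s$, there are $\lambda_0,\dots,\lambda_{d+1},\mu,\mu'$ such that $x_0=s(\lambda_0,\mu)$ differs from $s(\lambda_0,\mu')$ and is interior to both $\operatorname{co}\{s(\lambda_j,\mu)\}_{j\ge1}$ and $\operatorname{co}\{s(\lambda_j,\mu')\}_{j\ge1}$. Fix a ball $B$ centered at $x_0$ that lies in both interiors and misses $s(\lambda_0,\mu')$.

Suppose that (1.2) holds with $\varepsilon$ small. The sets $E(\mu)$ and $E(\mu')$ are now convex, so both contain $B$. All zeros of $v(\cdot,\lambda_0,\mu)$ are interior to $B$, so its degree on $B$ is $\pm1$ by Lemma 2.1(1). On $\partial B$ it is linearly homotopic, without zeros, to $\pi(\cdot,\lambda_0)$. Therefore $P(x,\lambda_0)=\emptyset$ for some $x\in B$. This point belongs to $S(\lambda_0,\mu')$, contradicting (1.2) for small $\varepsilon$. ∎

## 3. Density of Solution Maps

In this section, we show that the obstruction of Theorem 2.3 is the only dimensional obstruction to density. We first reduce realization to a construction near the prescribed solutions.

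For a continuous $s:\Lambda\times M\to\operatorname{int}A$, put
$$\iota(\lambda,\mu)=(s(\lambda,\mu),\mu),\qquad D=\iota(\Lambda\times M),$$
$$\Xi=\{(\lambda,\mu):s(\lambda,\mu)=s(\lambda',\mu)\text{ for some }\lambda'\in\Lambda\setminus\{\lambda\}\}.$$
Let $t:A\times\Lambda\to\mathbb R^d$ be continuous, and let $G:A\to2^{\mathbb R^d}$ be Hausdorff continuous with nonempty compact convex values. Write $g(x,\lambda)$ for the set of maximizers of $\langle t(x,\lambda),\cdot\rangle$ on $G(x)$, and put $\Sigma(x)=\bigcup_{\lambda\in\Lambda}g(x,\lambda)$. The mapping $\Sigma$ is bounded and has closed graph.

**Lemma 3.1.** *Let $p+q<d$. Let $N$ be an open neighborhood of $D$ in $\operatorname{int}A\times M$, let $\kappa:N\to\mathbb R^d$ be continuous, and let $\lambda_0\in\operatorname{int}\Lambda$. Suppose that*

1. *$\Xi$ is compact and misses $\{\lambda_0\}\times M$, and both $\Xi$ and $\iota(\Xi)$ have dimension at most $d-3$;*
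2. *for $(x,\mu)\in N$ and $\lambda\in\Lambda$, we have $\kappa(x,\mu)\in g(x,\lambda)$ if and only if $x=s(\lambda,\mu)$;*
3. *every $\Sigma(x)$ is flat;*
4. *for some $\mu_0$, the maps $G$ and $t(\cdot,\lambda_0)$ are constant near $x_0=s(\lambda_0,\mu_0)$, the set $g(x_0,\lambda_0)$ is a singleton, and $\kappa(\cdot,\mu_0)$ has local degree $\pm1$ at $x_0$.*

*Then there are an orthogonal map $J$ and $\theta>0$ such that $s$ is realized by a QVI with operator $Jt$, in which $K(x,\mu)$ is a translate of $\theta JG(x)$.*

*Proof.* Put
$$R(x,k)=k-\Pi_{G(x)}\big(k+t(x,\lambda_0)\big).$$
This map is continuous, and it vanishes exactly when $k\in g(x,\lambda_0)$. Define
$$\rho(x,\mu)=R(x,\kappa(x,\mu)),\qquad \rho_0(x,\mu)=x-s(\lambda_0,\mu).$$
Both vanish exactly on $\Gamma=\iota(\{\lambda_0\}\times M)$.

The map $R(x_0,\cdot)$ is a bounded perturbation of the identity with one zero, so its local degree there is $1$. By hypothesis 4, $\rho(\cdot,\mu_0)$ has local degree $\pm1$ at $x_0$. Applying a reflection $J$ to $t,G,\kappa$ if necessary, we may assume that this degree is $1$.

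*Firstly, we show that $\rho$ and $\rho_0$ are homotopic as maps $N'\setminus\Gamma\to\mathbb R^d\setminus\{0\}$, for some open $N'$ with $D\subset N'\subset N$.*

Choose $\varepsilon$ so that the tube $\Gamma_\varepsilon=\{|\rho_0|\le\varepsilon\}$ lies in $N$. The set $\Gamma_\varepsilon\setminus\Gamma$ has the homotopy type of $S^{d-1}$, and the two maps have equal degrees. They are therefore joined there by a homotopy $\Theta$.

Choose $Q=B(\lambda_0,\eta)\times M\subset\operatorname{int}\Lambda\times M$ disjoint from $\Xi$, with $\iota(Q)\subset\Gamma_\varepsilon$. Put
$$O=(\Lambda\times M)\setminus Q,\qquad D_1=\iota(\operatorname{cl}O),\qquad D_0=D_1\cap\iota(Q).$$
Then $D_1\cap\Gamma=\emptyset$, and $\dim D_1\le d-1$ by the countable sum theorem. The map $\iota$ is a homeomorphism from $O\setminus\Xi$ onto $(D_1\setminus D_0)\setminus\iota(\Xi)$. Removing a closed set of dimension at most $d-3$ does not change $H_c^{d-1}$. Consequently,
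$$H_c^{d-1}(D_1\setminus D_0)\cong H_c^{d-1}(O\setminus\Xi)\cong H_c^{d-1}(O)=0,$$
where the last equality holds because $O\cong S^{p-1}\times(0,1]\times M$.

Apply Lemma 1.3 to the pair
$$\big(D_1\times[0,1],\ (D_1\times\{0,1\})\cup(D_0\times[0,1])\big).$$
It follows that $\Theta|_{D_0}$ extends to a zero-free homotopy from $\rho$ to $\rho_0$ on $D_1$. Take $\varepsilon'<\varepsilon$ with $\Gamma_{\varepsilon'}\cap D_1=\emptyset$. Gluing with $\Theta$ gives a homotopy on $(D\cup\Gamma_{\varepsilon'})\setminus\Gamma$, which is closed in $N\setminus\Gamma$. Extend it by Tietze's theorem, keeping its two ends. The extension has no zeros over a neighborhood of this closed set, and this gives $N'$.

*Secondly, we extend $\kappa$, changing it only away from $D$, so that hypothesis 2 holds on $A\times M$.*

Choose $r$ so large that all $G(x)$ lie in $\{|k|<r\}$ and
$$s(\lambda_0,\mu)+\tau G(x)\subset A\quad\text{for all }x,\mu\text{ and }0\le\tau\le\operatorname{diam}A/(2r).\tag{3.1}$$
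To $(x,\mu)\in N'\setminus D$ assign the set of continuous paths $\gamma:[0,1]\to\mathbb R^d$ such that $\gamma(0)=0$, the path $\kappa(x,\mu)+\gamma$ avoids $\Sigma(x)$, and $|\kappa(x,\mu)+\gamma(1)|>r$. This mapping has open graph in the uniform norm. Each value is a homotopy fiber of the equivalence (1.1), and so is nonempty and contractible. Lemma 1.2 gives a homotopy $\kappa_\tau$, $0\le\tau\le1$, on $N'\setminus D$ with
$$\kappa_0=\kappa,\qquad\kappa_\tau(x,\mu)\notin\Sigma(x),\qquad|\kappa_1|>r.$$
As maps into $\mathbb R^d\setminus\{0\}$,
$$\kappa_1\simeq R(x,\kappa_1)\simeq R(x,\kappa_0)=\rho\simeq\rho_0.$$
The first homotopy is linear, since $|R(x,k)-k|<r$. Hence $\kappa_\tau$ can be continued inside $\{|k|>r\}$, for $1\le\tau\le2$, to $\kappa_2=2r\rho_0/|\rho_0|$.

Choose a continuous $\tau:A\times M\to[0,2]$ which equals $0$ near $D$ and $2$ outside a compact set $N''\subset N'$. Define $\hat\kappa=\kappa_{\tau(x,\mu)}(x,\mu)$. This map is continuous on $A\times M$, equals $\kappa$ near $D$, and avoids $\Sigma(x)$ off $D$. Thus hypothesis 2 holds for $\hat\kappa$ everywhere.

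*Finally, we define the constraint.* Put
$$K(x,\mu)=x+\theta\big(G(x)-\hat\kappa(x,\mu)\big).$$
On $N''$, this set lies in $A$ for small $\theta$, by compactness. Off $N''$, the function $|\rho_0|$ is bounded away from zero. So $\alpha=2r\theta/|\rho_0|\le1$ for small $\theta$, and (3.1) gives
$$K(x,\mu)=(1-\alpha)x+\alpha\Big(s(\lambda_0,\mu)+\frac{|\rho_0|}{2r}G(x)\Big)\subset A.$$
A point $x$ solves the resulting QVI exactly when $\hat\kappa(x,\mu)\in g(x,\lambda)$, that is, when $x=s(\lambda,\mu)$. ∎

Lemma 2.2 suggests how to treat crossings: the operator has to vanish there. We arrange this with a family of ellipsoids $G(x)$, one axis of which collapses at the crossings.

**Theorem 3.2.** *Let $p+q<d$, and let $s:\Lambda\times M\to\operatorname{int}A$ be the restriction of a smooth immersion of a neighborhood of $\Lambda\times M$. Suppose that*

1. *$(\lambda,\lambda',\mu)\mapsto s(\lambda,\mu)-s(\lambda',\mu)$ has rank $d$ at each of its zeros in $\Lambda\times\Lambda\times M$ with $\lambda\ne\lambda'$;*
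2. *each point of $s(\Xi)$ has exactly two preimages in $\Lambda\times M$.*

*Then $s\in\mathcal V$.*

*Proof.* Since $s$ is locally injective, the zeros in hypothesis 1 form a compact set. This set is empty or lies in a manifold of dimension $2p+q-d\le p-1\le d-3$. Its smooth images $\Xi$ and $\iota(\Xi)$ therefore have dimension at most $d-3$, and its projection to $\Lambda$ has measure zero. Choose $\lambda_0\in\operatorname{int}\Lambda$ outside this projection. Then hypothesis 1 of Lemma 3.1 holds.

*Step 1. Coordinates.* Write
$$\mathbb R^d=\mathbb R^{p+1}\oplus\mathbb R^q\oplus\mathbb R^{d-p-q-1},$$
and regard the summands, as well as $\mathbb R^p\subset\mathbb R^{p+1}$, as subspaces. The normal bundle of $s$ is trivial. Hence $s$ extends to a local diffeomorphism $\Phi$ defined near $Z=\Lambda\times M\times\{0\}$, with variables
$$z=(\ell,m,n),\qquad \ell\in\mathbb R^p,\quad m\in\mathbb R^q,\quad n=(n',n'')\in\mathbb R^{d-p-q-1}\times\mathbb R.$$
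On a compact neighborhood of $Z$, distinct points with the same image are uniformly separated.

By hypothesis 2 and compactness, $\Phi$ is at most two-to-one on a small open neighborhood $\mathcal U$ of $\Xi\times\{0\}$. For a sufficiently small open neighborhood $\mathcal T$ of $Z$, the compact set $\Phi(\operatorname{cl}\mathcal T\setminus\mathcal U)$ misses $s(\Xi)$. We can therefore choose an open set $U\supset s(\Xi)$ with these properties:

- each $x\in U$ has exactly two preimages $z_i=(\ell_i,m_i,n_i)$, $i=1,2$, in $\mathcal U$, and $\ell_1\ne\ell_2$;
- every preimage of $x\in U$ in $\mathcal T$ is one of these;
- $\operatorname{cl}U$ misses $s(\{\lambda_0\}\times M)$.

The $z_i$ can be labeled continuously near each point. All our definitions will be unchanged when the labels are exchanged.

*Step 2. The operator and the ellipsoids.* Choose a continuous $\chi:\mathbb R^d\to[0,1]$ that vanishes near $s(\Xi)$ and for which $U_0=\operatorname{supp}(1-\chi)$ is a compact subset of $U$. On $U$, put
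$$u_1=-u_2=\frac{\ell_1-\ell_2}{|\ell_1-\ell_2|},\qquad a_i=n_i''u_i+m_i+n_i',$$
$$\delta_1=-\delta_2=\chi u_1+\frac{1-\chi}{2}(a_2-a_1).$$
Let $H(x)$ be the orthogonal complement of $u_1$ in $\mathbb R^{p+1}$, and let $V(x)$ be the orthogonal complement of $H(x)$ in $\mathbb R^d$. Then $a_i,\delta_i\in V(x)$.

Define a linear map $L_x:\mathbb R^{p+1}\to\mathbb R^d$ to be the identity on $H(x)$, with $L_xu_i=\delta_i$. It is the inclusion where $\chi=1$, and we let it be the inclusion off $U$.

For $x\in U_0$, put $\tilde\ell_i=\ell_i+c|n_i|u_i$. We claim that, for $c$ large enough and either labeling,
$$x\in U_0\cap\operatorname{supp}\chi,\quad z_1\in Z,\quad\delta_1=0\quad\Longrightarrow\quad\tilde\ell_2\notin\Lambda.\tag{3.2}$$
The labeled points satisfying the left side form a compact set. If $n_2=0$ at such a point, then $a_2-a_1=m_2-m_1$ is orthogonal to $u_1$. Thus $\chi(x)=0$ and $m_1=m_2$. Since $x\notin s(\Xi)$, this gives $\ell_2\notin\Lambda$. If $n_2\ne0$, then $\tilde\ell_2\notin\Lambda$ for large $c$. Because $\ell_1\in\Lambda$ and $\Lambda$ is convex, the open conditions $\tilde\ell_2\notin\Lambda$ persist as $c$ increases. Compactness proves the claim.

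By Tietze's theorem, choose continuous maps $o:\mathbb R^d\to\mathbb R^p$ and $r:\mathbb R^d\to(0,\infty)$, equal to $0$ and $1$ off $U$, such that
$$o=\tfrac12(\tilde\ell_1+\tilde\ell_2),\qquad r=\tfrac12|\tilde\ell_1-\tilde\ell_2|\quad\text{on }U_0.$$
Put $\sigma_x(\lambda)=\sigma((\lambda-o(x))/r(x))$. For $x\in U_0$ we have $\sigma_x(\tilde\ell_i)=u_i$. With $B^{p+1}$ the unit ball of $\mathbb R^{p+1}$, define
$$t(x,\lambda)=L_x\sigma_x(\lambda),\qquad G(x)=L_xB^{p+1}.$$

If $x\notin U_0$, then $g(x,\lambda)=\{\sigma_x(\lambda)\}$. If $x\in U_0$, then
$$G(x)=\{h+\tau\delta_1:h\in H(x),\ |h|^2+\tau^2\le1\}.$$
When $\sigma_x(\lambda)$ has a nonzero component in $H(x)$, so does every point of $g(x,\lambda)$. Otherwise $\lambda=\tilde\ell_j$ for some $j$, and $g(x,\lambda)\cap V(x)=\{\delta_j\}$, also when $\delta_j=0$. Hence, for $x\in U_0$ and $k\in V(x)$,
$$k\in g(x,\lambda)\iff(\lambda,k)=(\tilde\ell_j,\delta_j)\ \text{ for some }j.\tag{3.3}$$

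We check that $\Sigma(x)$ is flat. If $L_x$ is injective, then $g(x,\cdot)$ is a smooth embedding of $\Lambda$. If $\delta_1=0$ and some $\tilde\ell_j$ lies in $\Lambda$, then $\Sigma(x)=G(x)$ is convex. In the remaining case, $\delta_1=0$ and the closed spherical cap $\sigma_x(\Lambda)$ misses both $u_1$ and $-u_1$. It is therefore smaller than a hemisphere, and it generates a closed convex pointed cone meeting $\mathbb Ru_1$ only at $0$. The projection of this cone to $H(x)$ is again closed, convex and pointed, and $\Sigma(x)$ is its trace on the unit sphere.

*Step 3. The map $\kappa$.* Choose a continuous $\beta$ with compact support in $U$ and $\beta=1$ on $U_0$. For $z\in\mathcal T$ and $x=\Phi(z)$, put $\tilde\ell(z)=\ell+c\beta(x)|n|u_i$ if $x\in U$ and $z=z_i(x)$. Put $\tilde\ell(z)=\ell$ if $x\notin U$. With $e=\sigma_x(\tilde\ell(z))$, define the continuous map
$$k(z,\mu)=L_xe+n''e+(m-\mu)+n'.$$
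Thus
$$k(z,\mu)=\begin{cases}(1+n'')e+(m-\mu)+n',&x\notin U_0,\\ \delta_i+a_i-\mu,&x\in U_0,\ z=z_i(x).\end{cases}\tag{3.4}$$
Where $\chi=0$, the second expression equals $\frac12(a_1+a_2)-\mu$, which does not depend on $i$.

For small $\eta\in(0,1)$, consider the pairs $(z,\mu)$ with
$$\mu\in M,\qquad\operatorname{dist}(\ell,\Lambda)<\eta,\qquad|m-\mu|<\eta,\qquad|n|<\eta.$$
Their images $(\Phi(z),\mu)$ form an open neighborhood $N$ of $D$ in $\operatorname{int}A\times M$. If two different pairs have the same image and $\eta$ is small enough, then by compactness $\Phi(z)$ is close to $s(\Xi)$, so $\chi(\Phi(z))=0$. Consequently,
$$\kappa(\Phi(z),\mu)=k(z,\mu)$$
defines a continuous map on $N$.

*Step 4. Verification.* If $x=s(\lambda,\mu)$, take $z=(\lambda,\mu,0)$. Then (3.3) and (3.4) give $\kappa(x,\mu)\in g(x,\lambda)$.

Conversely, suppose that $k(z,\mu)\in g(x,\lambda)$, where $x=\Phi(z)$. If $x\notin U_0$, then (3.4) gives $n=0$, $m=\mu$ and $\ell=\tilde\ell(z)=\lambda$. Hence $x=s(\lambda,\mu)$.

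If $x\in U_0$, label the preimages so that $z=z_1$. By (3.3), there are two possibilities. The first is $\lambda=\tilde\ell_1$ and $a_1=\mu$, which means that $z_1=(\lambda,\mu,0)$. The second is
$$\lambda=\tilde\ell_2,\qquad2\delta_1=\mu-a_1.$$
If this occurred with $\chi(x)>0$ for arbitrarily small $\eta$, then a limit point would contradict (3.2), because $|\mu-a_1|<2\eta$. So, after decreasing $\eta$, we have $\chi(x)=0$. Then $a_2=\mu$ and $z_2=(\lambda,\mu,0)$. In both cases $x=s(\lambda,\mu)$.

Finally, fix $\mu_0\in M$. Near $s(\lambda_0,\mu_0)\notin\operatorname{cl}U$, we have $G=B^{p+1}$ and $t(\cdot,\lambda_0)=\sigma(\lambda_0)$. Also,
$$\kappa(\Phi(z),\mu_0)=(1+n'')\sigma(\ell)+(m-\mu_0)+n'$$
is a local diffeomorphism there. All hypotheses of Lemma 3.1 hold. ∎

**Theorem 3.3.** *If $2d>3p+2q$, then $\mathcal V$ is dense in $\mathcal C$.*

*Proof.* We have $p+q<d$. By Lemma 1.4, a map in $\mathcal C$ can be approximated by the restriction of a smooth immersion, with values in $\operatorname{int}A$. Add a polynomial map of degree at most two with small coefficients. This preserves the immersion property near $\Lambda\times M$.

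Such polynomials take arbitrary values at any three distinct points. By the parametric transversality theorem, hypothesis 1 of Theorem 3.2 holds for almost every choice of coefficients. For almost every choice, the $2d$ equations
$$s(\lambda_1,\mu)=s(\lambda_2,\mu)=s(\lambda_3,\mu')$$
also have no solution with the three arguments distinct, since there are only $3p+2q$ unknowns. This is hypothesis 2, and Theorem 3.2 applies. ∎

**Remark 3.4.** The constraint sets in Theorem 3.2 have empty interior, whereas [4, Theorem 2.1] assumes open lower sections. Imposing that assumption does not change the threshold for approximation in the sense of (1.2). Given a QVI realizing $s$, replace $K$ by
$$K_\eta(x,\mu)=\{y\in A:\operatorname{dist}(y,K(x,\mu))<\eta\}.$$
The new problem is admissible, and $K_\eta$ has open graph. Its solutions satisfy $\operatorname{dist}(x,K(x,\mu))\le\eta$ and $\langle t(x,\lambda),y-x\rangle\le0$ for $y\in K(x,\mu)$. By compactness, (1.2) holds for small $\eta$. We do not claim that these solutions are unique.

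## 4. Genericity of Solution Maps

In this section, we treat the range $d>2p+q$. A typical continuous map is then injective in $\lambda$, but it has no smoothness, so tubular coordinates are not available. We use duality in their place.

**Theorem 4.1.** *Let $d>2p+q$, and let $s:\Lambda\times M\to\operatorname{int}A$. Suppose that*

1. *$s(\lambda,\mu)=\hat s(\sigma(\lambda),\mu)$ for a continuous $\hat s:S^p\times M\to\mathbb R^d$;*
2. *$\hat s(\cdot,\mu)$ is injective for every $\mu$.*

*Then $s$ is realized by a QVI whose operator does not depend on $x$ and whose constraint sets are balls of one fixed radius.*

*Proof.* Put $n=d-p-1\ge2$. Regard $S^d=\mathbb R^d\cup\{\infty\}$ as the unit sphere of $\mathbb R^{p+1}\times\mathbb R^{n+1}$, in such a way that $S^p\subset\mathbb R^{p+1}\subset\mathbb R^d$ is identified with $S^p\times\{0\}$. Let
$$\hat D=\{(\hat s(\xi,\mu),\mu)\}\cong S^p\times M,\qquad O=(S^d\times M)\setminus\hat D.$$
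A superscript $\circ$ will denote the part lying over $\operatorname{int}M$.

The groups $H_c^*(S^d\times\operatorname{int}M)$ are $\mathbb Z$ in degrees $q$ and $d+q$, and zero otherwise. The groups $H_c^*(\hat D^\circ)$ are $\mathbb Z$ in degrees $q$ and $p+q$, and zero otherwise. Restriction is an isomorphism in degree $q$, since both groups are pulled back from $\operatorname{int}M$. The exact sequence shows that $H_c^*(O^\circ)$ is $\mathbb Z$ in degrees $p+q+1$ and $d+q$, and zero otherwise. It also shows that the connecting map
$$H_c^{p+q}(\hat D^\circ)\to H_c^{p+q+1}(O^\circ)\tag{4.1}$$
is an isomorphism.

By Poincaré duality, the manifold $O\simeq O^\circ$ has the homology of $S^n$. Its cohomology above degree $n$ vanishes for all coefficient groups. There is thus no obstruction to lifting a generator of $H^n(O)$ from $K(\mathbb Z,n)$ to $S^n$. We obtain a map $w:O\to S^n$ that induces an isomorphism on $H_n$.

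By Tietze's theorem, choose a continuous $a:S^d\times M\to B^{p+1}$ with $a(\hat s(\xi,\mu),\mu)=\xi$ and $|a|<1$ on $O$. Define a continuous map $\kappa:S^d\times M\to S^d$ by
$$\kappa=\big(a,\sqrt{1-|a|^2}\,w\big)\ \text{ on }O,\qquad\kappa=(a,0)\ \text{ on }\hat D.$$
For $\xi\in S^p$,
$$\kappa(x,\mu)=\xi\iff x=\hat s(\xi,\mu).\tag{4.2}$$

We claim that $\kappa(\cdot,\mu)$ has degree $\pm1$. The map $f(x,\mu)=(\kappa(x,\mu),\mu)$ sends $\hat D$ homeomorphically onto $S^p\times M$. It restricts to a proper map
$$O^\circ\to O_1=(S^d\setminus S^p)\times\operatorname{int}M$$
with the same degree as $\kappa(\cdot,\mu)$. By naturality of (4.1), $f^*$ is an isomorphism on $H_c^{p+q+1}$. By the choice of $w$, the map $f_*$ is an isomorphism on $H_n$. For a generator $\alpha$ of $H_c^{p+q+1}(O_1)$, the identity
$$f_*\big(f^*\alpha\frown[O^\circ]\big)=(\deg f)\,\big(\alpha\frown[O_1]\big)$$
has a generator of $H_n(O_1)$ on its left side. Hence $\deg f=\pm1$.

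Restrict $\kappa$ to an open neighborhood of $D$ in $\operatorname{int}A\times M$ on which it is finite. Let $G$ be the unit ball of $\mathbb R^d$, and let $t(x,\lambda)=\sigma(\lambda)$. Then $g(x,\lambda)=\{\sigma(\lambda)\}$, the set $\Sigma(x)=\sigma(\Lambda)$ is flat, and $\Xi=\emptyset$. Equation (4.2) gives hypothesis 2 of Lemma 3.1. It also shows that $\sigma(\lambda_0)$ has just one preimage under $\kappa(\cdot,\mu_0)$, so the local degree there is $\pm1$. Lemma 3.1 completes the proof. ∎

Replacing the balls by their interiors leaves the solutions unchanged. Thus these realizations can be taken to have open lower sections.

**Theorem 4.2.** *If $d>2p+q$, then the maps realized as in Theorem 4.1 form a residual subset of $\mathcal C$.*

*Proof.* In the Banach space $C(S^p\times M,\mathbb R^d)$, the maps that are injective in the first variable form a $G_\delta$ set. Indeed, for each $j$, it is an open condition that $\hat s(\xi,\mu)\ne\hat s(\xi',\mu)$ whenever $|\xi-\xi'|\ge1/j$. This $G_\delta$ set is dense. To see this, approximate by a smooth map and add a small linear function of $\xi$. Since $2p+q<d$, parametric transversality gives injectivity for almost every such function.

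The operator $\hat s\mapsto\hat s(\sigma(\cdot),\cdot)$ has a bounded linear right inverse, obtained by folding $S^p$ onto the hemisphere $\sigma(\Lambda)$. Hence $C(S^p\times M,\mathbb R^d)$ is the product of $C(\Lambda\times M,\mathbb R^d)$ and the kernel of this operator. By the Kuratowski–Ulam theorem [15], a residual subset of a product of Polish spaces has nonempty sections over a residual subset of the first factor. Thus a residual set of maps in $C(\Lambda\times M,\mathbb R^d)$ satisfies hypotheses 1 and 2 of Theorem 4.1.

The maps into $\operatorname{int}A$ form an open subset of $C(\Lambda\times M,\mathbb R^d)$ and a dense open subset of $\mathcal C$. The assertion follows from Theorem 4.1. ∎

Theorems 2.3, 2.4, 3.3 and 4.2 together prove Theorem 1.5.
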